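\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}

\title{A Short Proof of Non-Iterative Recovery with Generative Models\\
using One Random Guess}
\author{Claude}
\date{Autonomous unpublished manuscript}

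\begin{document}
\maketitle

\begin{abstract}
Liu and Liu (CVPR 2022) proved that a signal in the range of an $L$-Lipschitz generative model with $k$ latent dimensions can be estimated from $m$ single index observations by one projection, with error of order $\sqrt{(k\log L)/m}$. We give a one-page proof of their theorem, with the same error and probability bounds and with explicit constants. It uses no chaining, no net, and no estimate of any norm of the noise. We draw one random vector independently of the data, and observe that with a known probability it correlates with the noise at least as well as the estimator does. This reduces the theorem to Chebyshev's inequality and one scalar Gaussian tail bound. The same lemma yields their extension to adversarial noise and representation error.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) seeks to reconstruct a structured vector $\bx\in\bbR^n$ from $m\ll n$ measurements. In the classical theory, $\bx$ is sparse and one observes a noisy version of $\bA\bx$ for a known matrix $\bA\in\bbR^{m\times n}$. The main theorem of Liu and Liu~\cite{LL} departs from this in two ways: the measurements pass through an unknown nonlinearity, and the structure is described by a generative model. Our purpose is to simplify its proof. We first recall both lines of work and the techniques behind them.

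\subsection{Nonlinear Measurement Models}

In the single index model (SIM), one observes
\begin{equation}\label{eq:sim}
 y_i=f_i(\langle\ba_i,\bx\rangle),\qquad i=1,\ldots,m.
\end{equation}
Here $\bx$ is a fixed unit vector, the rows $\ba_i^T$ of $\bA$ are independent standard Gaussian vectors, and $f_1,\ldots,f_m$ are independent copies of an unknown random function $f$, drawn independently of $\bA$. For $g\sim\calN(0,1)$ independent of $f$, the relevant parameters are
\begin{equation}\label{eq:params}
 \mu=\bbE[f(g)g],\qquad \xi^2=\bbE[f(g)^2],\qquad
 \rho^2=\mathrm{Var}[f(g)g],\qquad \theta^4=\mathrm{Var}[f(g)^2].
\end{equation}
The vector $\frac1m\bA^T\by$ has mean $\mu\bx$. The authors of~\cite{PVY} project it onto a star-shaped set containing $\mu\bx$, and bound the error by a local Gaussian width. The range of a generative model need not be star-shaped, so their theorem does not apply to it directly.

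\subsection{Inverse Problems with Generative Priors}\label{sec:prior}

The authors of~\cite{BJPD} introduced CS with a Lipschitz generative model as the prior, and analyzed it through a chain of increasingly fine nets. This technique was carried over to the SIM in~\cite{LS}, and guarantees that are uniform over the signal were later obtained in~\cite{CSNL}.

Liu and Liu~\cite{LL} analyze the projection estimator with a generative prior, assuming only a finite fourth moment of the observations. Their proof is the only one of this theorem that we know. It builds nets at about $\log n$ scales and needs three uniform estimates: for the coarsest net, for the links of the chain, and for the remainder. For the links, the reader is referred to~\cite{BJPD,LS}.

A shorter route, with a single fine net, is known for neighboring problems. For $1$-bit CS, the authors of~\cite[Lemma~2.6]{JLLLY} cover the set of normalized errors, apply a maximal inequality on the net, and control the rounding error by the norm of an $n$-dimensional Gaussian vector. In a similar spirit, \cite{GPCA} combines a bound over finite sets with a crude bound on the norm of the noise. This route can be adapted to the present theorem, and it is the simplest earlier technique that we know. It still requires a covering number bound, a simultaneous estimate over the net, and a second probabilistic estimate for the rounding error.

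\subsection{Contributions}

\begin{itemize}
 \item We show that, for an \emph{arbitrary} random noise vector, the error of projecting onto the range of a generative model is controlled by the tail of the noise in one fixed direction, at one level (Lemma~\ref{lem:guess}). The proof guesses the latent vector at random. It then \emph{cancels} the rounding error by a small step along a random coordinate axis, so that this error never has to be estimated.
 \item We deduce the main theorem of~\cite{LL} at full strength from one scalar Gaussian tail bound and the two Chebyshev bounds that appear in its statement. Table~\ref{tab:compare} compares the arguments.
 \item We obtain \cite[Corollary~1]{LL} from the same lemma. The original proof of that corollary imports a further uniform bound, \cite[Lemma~2]{LS}, which is no longer needed.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{How each argument passes from a fixed direction to the data-dependent error.}
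\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
 & Chaining~\cite{LL} & One net (as in~\cite{JLLLY}) & This paper\\
\midrule
Nets & about $\log n$ & one & none\\
Maxima to control & coarsest net, all links & the net & none\\
Norm of the noise to control & $\ell_\infty$ & $\ell_2$ & none\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are not ours. The basic inequality~\eqref{eq:basic}, the splitting along $\bx$, and the two Chebyshev bounds are as in~\cite{LL}, and the splitting goes back at least to~\cite{PVY}. Sampling a shrunken copy of a convex set around an optimizer is the device of Blum and Kalai~\cite{BK} for universal portfolios; the resulting volume ratio takes the place of a covering number. Comparing a data-dependent choice with an independent draw underlies PAC-Bayesian and max-information bounds~\cite{McA,DFHPRR}, and it has served as a substitute for nets before, e.g., in~\cite{Zhi}. The coordinate step rests on the same norm comparison as the remainder estimate in~\cite{LL}. What we add is to make that step part of the guess, so that one tail bound does all the work.

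\section{Problem Formulation}

This section fixes the notation and the assumptions, which are those of~\cite{LL}.

\subsection{Notation}

Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $\be_1,\ldots,\be_n$ is the standard basis of $\bbR^n$. We write $B=\{\bz\in\bbR^k:\|\bz\|\le r\}$. Logarithms are natural, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and a comma between events denotes their intersection.

\subsection{Setup}\label{sec:setup}

The generative model is an $L$-Lipschitz map $G:B\to\bbR^n$. Its range $\calR(G)$ is compact, and $\calP_G$ denotes a nearest-point map onto it, with ties broken by any measurable rule. The nonlinearity satisfies
\begin{equation}\label{eq:f}
 \mu\ne0,\qquad \bbE[f(g)^4]<\infty,
\end{equation}
so the parameters in~\eqref{eq:params} are finite and $\xi>0$. The estimator, called OneShot in~\cite{LL}, is
\begin{equation}\label{eq:oneshot}
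 \hat\bx=\calP_G\Big(\frac1m\bA^T\by\Big).
\end{equation}
For a resolution $0<\delta<Lr$, we abbreviate
\begin{equation}
 D=k\log\frac{Lr}{\delta},\qquad \tau=\xi\sqrt{\frac Dm}.
\end{equation}

\section{Main Theorem}

The first assertion below is \cite[Theorem~1]{LL}. The second is the explicit form that our proof gives.

\begin{theorem}\label{thm:main}
Let $\by$ follow~\eqref{eq:sim}, assume~\eqref{eq:f} and $\mu\bx\in\calR(G)$, and define $\hat\bx$ by~\eqref{eq:oneshot}. If $Lr=\Omega(\delta n)$ and $\delta=O(\tau)$, then
\begin{equation}\label{eq:main}
 \|\hat\bx-\mu\bx\|=O\left(\xi\sqrt{\frac{k\log\frac{Lr}{\delta}}{m}}\right)
\end{equation}
with probability at least $1-e^{-\Omega(D)}-\frac{\theta^4}{m\xi^4}-\frac{\rho^2}{\xi^2D}$. Explicitly, for every $\delta>0$ with $Lr\ge2\delta\sqrt n$,
\begin{equation}\label{eq:explicit}
 \bbP\big(\|\hat\bx-\mu\bx\|>12\tau+2\delta\big)
 \le e^{-2D}+\frac{\theta^4}{m\xi^4}+\frac{\rho^2}{\xi^2D}.
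\end{equation}
\end{theorem}

It suffices to prove~\eqref{eq:explicit}, however small the constant $c>0$ in the hypothesis $Lr\ge c\delta n$ may be. Indeed, if $Lr<2\delta\sqrt n$, then $(Lr)^2<4\delta^2n\le4\delta Lr/c$. In that case $\calR(G)$ has diameter at most $2Lr<8\delta/c=O(\tau)$, and~\eqref{eq:main} holds surely.

\subsection{Proof of Theorem~\ref{thm:main}}

The difficulty is that the direction of the error depends on the data. The following lemma replaces it by a fixed direction, at the price of a factor $e^{4D}$.

\begin{lemma}\label{lem:guess}
Let $Lr\ge2\delta\sqrt n$, and fix $\bx_0\in\calR(G)$ and $t>0$. For any random vector $\bw\in\bbR^n$ and any event $\calE$, the error $\bh=\calP_G(\bx_0+\bw)-\bx_0$ satisfies
\[
 \bbP\big(\calE,\ \|\bh\|>2t+2\delta\big)
 \le e^{4D}\sup_{\|\bu\|=1}\bbP\big(\calE,\ \langle\bw,\bu\rangle>t\big).
\]
\end{lemma}

\begin{proof}
Draw $\bz$ uniformly from $B$ and $\be$ uniformly from $\{\pm\be_1,\ldots,\pm\be_n\}$, independently of each other and of $(\bw,\calE)$. Our guess for $\bh$ is
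\[
 \bs=G(\bz)+\delta\be-\bx_0 .
\]
Fix a value of $\bw$ for which $\|\bh\|>2t+2\delta$, and write $\bx_0+\bh=G(\hat\bz)$ with $\hat\bz\in B$. Since $\bx_0$ is a candidate for the projection, $\|\bw-\bh\|\le\|\bw\|$, that is,
\begin{equation}\label{eq:basic}
 \langle\bw,\bh\rangle\ge\tfrac12\|\bh\|^2 .
\end{equation}
Put $\varepsilon=(\frac{\delta}{Lr})^2\le\frac1{4n}$, and consider two independent events.
\begin{itemize}
 \item With probability $\varepsilon^k$, the point $\bz$ falls in the ball $(1-\varepsilon)\hat\bz+\varepsilon B\subseteq B$. Then $\|G(\bz)-G(\hat\bz)\|\le2\varepsilon Lr\le\delta/\sqrt n$.
 \item With probability at least $\frac1{2n}\ge\varepsilon$, we have $\langle\bw,\be\rangle=\max_j|w_j|\ge\|\bw\|/\sqrt n$.
\end{itemize}
Both occur with probability at least $\varepsilon^{k+1}\ge\varepsilon^{2k}=e^{-4D}$. When they do, $\bs-\bh=G(\bz)-G(\hat\bz)+\delta\be$ has norm at most $2\delta$, and the coordinate step cancels the rounding error:
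\[
 \langle\bw,\bs-\bh\rangle\ge-\frac{\delta}{\sqrt n}\|\bw\|+\frac{\delta}{\sqrt n}\|\bw\|=0 .
\]
Together with~\eqref{eq:basic}, this gives
\[
 \langle\bw,\bs\rangle\ge\tfrac12\|\bh\|^2
 \ge\tfrac12\big(\|\bh\|-2\delta\big)\big(\|\bh\|+2\delta\big)>t\|\bs\| .
\]
Averaging over $(\bw,\calE)$, we obtain
\[
 e^{-4D}\,\bbP\big(\calE,\ \|\bh\|>2t+2\delta\big)
 \le\bbP\big(\calE,\ \langle\bw,\bs\rangle>t\|\bs\|\big).
\]
Since $\bs$ is independent of $(\bw,\calE)$, conditioning on $\bs$ bounds the right-hand side by the supremum in the statement. (For $\bs=\mathbf 0$ the event is empty.)
\end{proof}

It remains to examine one fixed direction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bw=\frac1m\bA^T\by-\mu\bx$ and
\begin{equation}\label{eq:event}
 \calE=\Big\{\tfrac1m\|\by\|^2\le2\xi^2,\ \ |\langle\bw,\bx\rangle|\le\tau\Big\}.
\end{equation}
Here $\frac1m\|\by\|^2$ has mean $\xi^2$ and variance $\theta^4/m$, while $\langle\bw,\bx\rangle=\frac1m\langle\by,\bA\bx\rangle-\mu$ has mean $0$ and variance $\rho^2/m$. Chebyshev's inequality therefore gives
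\begin{equation}\label{eq:cheb}
 \bbP(\calE^c)\le\frac{\theta^4}{m\xi^4}+\frac{\rho^2}{\xi^2D}.
\end{equation}
Fix a unit vector $\bu$, and let $\bv=\bu-\langle\bu,\bx\rangle\bx$, so that $\bv\perp\bx$ and $\|\bv\|\le1$. On $\calE$,
\[
 \langle\bw,\bu\rangle\le\tau+\langle\bw,\bv\rangle=\tau+\tfrac1m\langle\by,\bA\bv\rangle .
\]
Because $\bv\perp\bx$, the vector $\bA\bv\sim\calN(\mathbf 0,\|\bv\|^2\bI_m)$ is independent of the pair $(\bA\bx,\by)$, which determines $\calE$. Given this pair, $\frac1m\langle\by,\bA\bv\rangle$ is a centered Gaussian variable, and on $\calE$ its variance is at most $2\xi^2/m=2\tau^2/D$. The tail bound $\bbP(g>a)\le e^{-a^2/2}$ with $a=5\sqrt{D/2}$ yields
\begin{equation}\label{eq:tail}
 \bbP\big(\calE,\ \langle\bw,\bu\rangle>6\tau\big)\le e^{-25D/4}\le e^{-6D}.
\end{equation}
Lemma~\ref{lem:guess} with $\bx_0=\mu\bx$ and $t=6\tau$ now gives $\bbP(\calE,\ \|\hat\bx-\mu\bx\|>12\tau+2\delta)\le e^{-2D}$. Adding~\eqref{eq:cheb} proves~\eqref{eq:explicit}.
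\end{proof}

\subsection{Extensions of Theorem~\ref{thm:main}}

Lemma~\ref{lem:guess} assumes nothing about $\bw$, so adversarial noise and representation error can simply be included in it. This recovers \cite[Corollary~1]{LL}.

\begin{corollary}\label{cor:robust}
Let $\bx$ be any unit vector, let $\tilde\by$ follow~\eqref{eq:sim}, and assume~\eqref{eq:f}. Let the observed vector $\by$, which may depend on $\bA$ and $\tilde\by$, obey $\|\by-\tilde\by\|\le\nu\sqrt m$ for a fixed $\nu\ge0$. Define $\hat\bx$ by~\eqref{eq:oneshot}, and put $\beta=\|\calP_G(\mu\bx)-\mu\bx\|$. If $Lr=\Omega(\delta n)$, $\delta=O(\tau)$ and $m=\Omega(D)$, then
\[
 \|\hat\bx-\mu\bx\|=O(\tau+\nu+\beta)
\]
with probability at least $1-e^{-D}-\frac{\theta^4}{m\xi^4}-\frac{\rho^2}{\xi^2D}$.
\end{corollary}

\begin{proof}
We may assume $Lr\ge2\delta\sqrt n$, since otherwise, as before, the error is at most $2Lr+\beta=O(\tau+\beta)$. Set
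\[
 \bx_0=\calP_G(\mu\bx),\qquad
 \bw=\tfrac1m\bA^T\by-\bx_0,\qquad
 \tilde\bw=\tfrac1m\bA^T\tilde\by-\mu\bx,
\]
and let $\calE$ be the event~\eqref{eq:event} for $(\tilde\by,\tilde\bw)$. For a fixed unit vector $\bu$, the Cauchy--Schwarz inequality gives
\[
 \langle\bw,\bu\rangle\le\langle\tilde\bw,\bu\rangle+\frac{\nu}{\sqrt m}\|\bA\bu\|+\beta .
\]
Let $\kappa=\sqrt{2+24D/m}=O(1)$. Since $\bbE\,e^{\|\bA\bu\|^2/4}=2^{m/2}\le e^{m/2}$, Markov's inequality gives $\bbP(\|\bA\bu\|>\kappa\sqrt m)\le e^{-6D}$. The bounds~\eqref{eq:cheb} and~\eqref{eq:tail} did not use $\mu\bx\in\calR(G)$, so they apply to $(\tilde\by,\tilde\bw)$. Hence $\bbP(\calE,\ \langle\bw,\bu\rangle>t)\le2e^{-6D}$ for $t=6\tau+\kappa\nu+\beta$. By Lemma~\ref{lem:guess},
\[
 \|\hat\bx-\mu\bx\|\le\|\hat\bx-\bx_0\|+\beta\le12\tau+2\delta+2\kappa\nu+3\beta
\]
outside an event of probability at most $2e^{-2D}+\bbP(\calE^c)$. We conclude by~\eqref{eq:cheb} and $e^D\ge2$.
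\end{proof}

\section{Conclusion and Future Work}

We derived both recovery guarantees of~\cite{LL} from one elementary lemma, which compares the projection with a random guess. The lemma makes no distributional assumption, so extending the theorem to other measurement ensembles only requires a replacement for~\eqref{eq:cheb} and~\eqref{eq:tail}. As in~\cite{LL}, the signal is fixed in advance and the projection is exact. It would be interesting to see whether a random guess also shortens the proofs of uniform guarantees such as those in~\cite{CSNL}.

\begin{thebibliography}{99}\small

\bibitem{BK}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35(3):193--205, 1999.

\bibitem{BJPD}
A.~Bora, A.~Jalal, E.~Price, and A.~G.~Dimakis.
Compressed sensing using generative models.
In \emph{ICML}, 2017. arXiv:1703.03208.

\bibitem{CSNL}
J.~Chen, J.~Scarlett, M.~K.~Ng, and Z.~Liu.
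A unified framework for uniform signal recovery in nonlinear generative compressed sensing.
In \emph{NeurIPS}, 2023. arXiv:2310.03758.

\bibitem{DFHPRR}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{NeurIPS}, 2015.

\bibitem{JLLLY}
Y.~Jiao, D.~Li, M.~Liu, X.~Lu, and Y.~Yang.
Just least squares: Binary compressive sampling with low generative intrinsic dimension.
arXiv:2111.14486, 2021.

\bibitem{LL}
J.~Liu and Z.~Liu.
Non-iterative recovery from nonlinear observations using generative models.
In \emph{CVPR}, 2022. arXiv:2205.15749.

\bibitem{GPCA}
Z.~Liu, J.~Liu, S.~Ghosh, J.~Han, and J.~Scarlett.
Generative principal component analysis.
In \emph{ICLR}, 2022. arXiv:2203.09693.

\bibitem{LS}
Z.~Liu and J.~Scarlett.
The generalized Lasso with nonlinear observations and generative priors.
In \emph{NeurIPS}, 2020. arXiv:2006.12415.

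\bibitem{McA}
D.~A.~McAllester.
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37(3):355--363, 1999.

\bibitem{PVY}
Y.~Plan, R.~Vershynin, and E.~Yudovina.
High-dimensional estimation with geometric constraints.
\emph{Information and Inference}, 6(1):1--40, 2017. arXiv:1404.3749.

\bibitem{Zhi}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
arXiv:2108.08198, 2021.

\end{thebibliography}

\end{document}
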